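# The least number of iterations of the filter method for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Filter methods solve a complementarity problem by applying sequential quadratic programming (SQP) to the sum of the squared complementarity products. The KKT points of this reformulation are known to be solutions when the Jacobian is positive semidefinite or a $P$-matrix. We ask how many iterations are needed when the positive definite Hessian approximations are chosen in the best possible way. We treat linear problems of order $n$, feasible starting points, and an Armijo parameter of at most $1/4$; this threshold cannot be raised. First, $n$ iterations suffice for every matrix whose KKT points are solutions for all constant vectors. Second, for $n\ge2$, $\lceil\log_2 n\rceil$ iterations suffice for positive semidefinite matrices and $O((1+\kappa)\log n)$ for $P_*(\kappa)$-matrices. Third, these orders in $n$ are optimal: some tridiagonal $P$-matrices require $\lceil n/2\rceil$ iterations, and some symmetric positive definite matrices require $\Omega(\log n)$. The upper bounds are existence results, not algorithms. The lower bounds hold for all positive semidefinite Hessian approximations and all step size rules that keep the iterates feasible and in the initial level set.

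**MSC:** 90C33; 90C55; 65K05

**Keywords:** Linear complementarity problems; Filter method; Sequential quadratic programming; Iteration bounds; Level sets

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $F(x)=Mx+q$. The linear complementarity problem (LCP) is to find $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

Several authors [11, 12, 15] solve (1.1), and its nonlinear version, by applying the filter technique [4, 14] to the program

$$\min\ \Phi(x)=\frac12\sum_{i=1}^n[x_iF_i(x)]^2\quad\text{subject to}\quad x\in\Omega:=\{x: x\ge0,\ F(x)\ge0\}. \tag{1.2}$$

Wang, Gu and Wang [15] proved that a KKT point of (1.2) is a solution if the Jacobian there is positive semidefinite or a $P$-matrix. For an LCP, their algorithm takes its direction from

$$\min\ \nabla\Phi(x^k)^Td+\frac12d^TB_kd\quad\text{subject to}\quad x^k+d\in\Omega, \tag{1.3}$$

where $B_k$ is a BFGS matrix. They report between 2 and 5 iterations on two families of LCPs, regardless of $n$. On Murty's problem the count grows from 16 to 33 as $n$ goes from 8 to 500.

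Such growth might come from the matrices $B_k$, or it might be forced by the reformulation. If every $B_k$ is chosen perfectly, with full knowledge of the problem, how many iterations are still needed? For a convex objective the answer is one, because the solution lies in a descent direction. The function $\Phi$ is not convex, and the absence of spurious KKT points does not by itself give any bound.

In this paper we answer the question for feasible starting points and an Armijo parameter of at most $1/4$. The table shows the worst case of the least number of iterations, for $n\ge2$.

| Matrices | Lower bound | Upper bound |
|---|---|---|
| Positive semidefinite | $(\log_2n-2)/47$ | $\lceil\log_2n\rceil$ |
| $P_*(\kappa)$ | $(\log_2n-2)/47$ | $(22+80\kappa)\lceil\log_2n\rceil+1$ |
| Positive semidefinite after a row scaling of ratio at most $\chi$ | $\frac1{73}\min\{n,\log_2(n\chi)\}$ | $2\min\{n,\log_2(n\chi)\}$ |
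| $P$-matrices | $\lceil n/2\rceil$ | $n$ |
| All matrices with no spurious KKT point for any $q$ | $\lceil n/2\rceil$ | $n$ |

Thus the two sufficient conditions of [15], which look alike at the level of KKT points, differ exponentially in the number of iterations they can force. Neither gives a count independent of the dimension.

To our knowledge this quantity has not been studied. The closest result we know is that of Fukuda, Lüthi and Namiki [5], who proved under nondegeneracy that a short sequence of admissible pivots exists for LCPs with sufficient matrices. Like theirs, our upper bounds show that a short route exists without saying how to find it. They therefore do not compete with the constructive bounds for interior point methods [7, 9].

The lower bounds do apply to actual algorithms. Classical lower bounds restrict the information available to a method [10], or keep it near the central path [1, 13]. Ours use only that the iterates stay in the feasible part of the initial level set and never move in an ascent direction.

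Section 2 gives the definitions and basic facts. The linear upper bound is proved in Sect. 3, the logarithmic upper bounds in Sect. 4, and the lower bounds in Sect. 5. Section 6 contains examples.

**Notation.** We write $x\circ y$ for the componentwise product and $t^+=\max\{t,0\}$. Positive (semi)definite matrices need not be symmetric, except for the $B_k$. For $x,y\in\Omega$ we put

$$w=F(x),\qquad v=F(y),\qquad u=x\circ w,\qquad R(x)=\{i:u_i>0\}.$$

The slope of $\Phi$ from $x$ to $y$ is

$$\sigma(x,y):=\nabla\Phi(x)^T(y-x)=\sum_{i=1}^nu_i(w_iy_i+x_iv_i-2u_i). \tag{1.4}$$

## 2 Preliminaries

If $x^0\in\Omega$, all trial points produced by (1.3) are feasible. The filter is then never augmented, and a trial point along a descent direction is accepted exactly when it passes the Armijo test. We use the standard form of this test [14]. The version in [15] has additional terms containing the multipliers, which are zero in the subproblems constructed below. Except in Sect. 6, the Armijo parameter is a fixed number $\eta\in(0,\frac14]$.

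**Definition 1** A *step* from $x\in\Omega$ is a move to a point $y\in\Omega$ such that

$$\sigma(x,y)<0,\qquad \Phi(y)\le\Phi(x)+\eta\,\sigma(x,y). \tag{2.1}$$

Let $N(M,q,x)$ be the least number of steps leading from $x$ to a solution of (1.1), or $\infty$ if none can be reached. For a class $\mathcal M$ of matrices, $N_n(\mathcal M)$ is the supremum of $N(M,q,x)$ over all $M\in\mathcal M$ of order $n$, all $q$, and all $x\in\Omega$.

The first lemma identifies steps with iterations.

**Lemma 1** *Let $x^k=x\in\Omega$.*

(1) *If $B_k$ is positive semidefinite, $d$ solves (1.3) and $0<\alpha\le1$, then $x+\alpha d\in\Omega$ and $\sigma(x,x+\alpha d)\le0$. The inequality is strict if $B_k$ is positive definite and $d\ne0$.*

(2) *If $y\in\Omega$ and $\sigma(x,y)<0$, then $y-x$ solves (1.3), with zero multipliers, for some positive definite $B_k$.*

*Proof* Put $g=\nabla\Phi(x)$. Comparing $d$ with $0$ in (1.3) gives $g^Td\le-\frac12d^TB_kd$, which proves (1). For (2), let $d=y-x$ and

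$$B_k=I-\frac{dd^T}{d^Td}+\frac{gg^T}{-g^Td}.$$

This matrix is positive definite and $B_kd=-g$. Hence the feasible vector $d$ is the unconstrained minimizer in (1.3). □

**Definition 2** A matrix $M$ is

(1) *exact* if, for every $q$, every KKT point of (1.2) solves (1.1);

(2) *row sufficient* [2] if $z\circ M^Tz\le0$ implies $z\circ M^Tz=0$;

(3) in $P_*(\kappa)$ [7], where $\kappa\ge0$, if $d^TMd+4\kappa\sum_i[d_i(Md)_i]^+\ge0$ for all $d$;

(4) in $\mathcal S(\chi)$, where $\chi\ge1$, if $\operatorname{diag}(\omega)M$ is positive semidefinite for some $\omega$ with $1\le\omega_i\le\chi$.

Both $\mathcal S(1)$ and $P_*(0)$ are the class of positive semidefinite matrices, and $\mathcal S(1+4\kappa)\subseteq P_*(\kappa)$. The $P$-matrices and the matrices in $\mathcal S(\chi)$ are row sufficient. The effect of row scalings on $\kappa$ is studied in [3].

The next lemma adapts arguments of [2, 15].

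**Lemma 2** *$M$ is exact if and only if there is no pair $(a,z)$ with $a+M^Tz=0$ such that, for each $i$,*

$$\text{either}\quad a_i>0,\ z_i>0\qquad\text{or}\qquad a_i\le0,\ z_i\le0, \tag{2.2}$$

*with the first case occurring at least once. In particular, row sufficient matrices are exact.*

*Proof* Let $x$ be a KKT point with multipliers $\mu$ for $F(x)\ge0$ and $\nu$ for $x\ge0$. The stationarity equation is $a+M^Tz=0$, where

$$a=u\circ w-\nu,\qquad z=u\circ x-\mu.$$

Condition (2.2) holds, and its first case occurs precisely for $i\in R(x)$.

Conversely, let $(a,z)$ be such a pair. In the first case of (2.2), choose $x_i,w_i>0$ with $x_iw_i^2=a_i$ and $x_i^2w_i=z_i$, and put $\mu_i=\nu_i=0$. In the second case, put $x_i=w_i=0$, $\nu_i=-a_i$ and $\mu_i=-z_i$. For $q=w-Mx$, the point $x$ is a KKT point but not a solution.

Finally, any such pair has $z\circ M^Tz\le0$ and $z\circ M^Tz\ne0$. □

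**Lemma 3** *Let $R\subseteq\{1,\dots,n\}$ and $(y^k,v^k)\ge0$. Suppose that $v^k-My^k\to q$, that $y^k_iv^k_i\to0$ for $i\notin R$, and that $(y^k_R,v^k_R)$ converges. Then there is $y\in\Omega$ such that $y_iF_i(y)=0$ for $i\notin R$ and $(y_R,F_R(y))=\lim(y^k_R,v^k_R)$.*

*Proof* For $i\notin R$, replace the smaller of $y_i^k$ and $v_i^k$ by zero. The change tends to zero. Along a subsequence the same coordinates are replaced, so the modified pairs lie in the face of $\mathbb R^{2n}_+$ on which these coordinates vanish. The image of this face under $(y,v)\mapsto(v-My,y_R,v_R)$ is a polyhedral cone. It is closed, and so contains the limit. □

**Lemma 4** ([8]) *If $f$ is a continuous uniform $P$-function, then $(y,v)\mapsto(y\circ v,f(y)-v)$ is a homeomorphism of $\mathbb R^{2n}_+$ onto $\mathbb R^n_+\times\mathbb R^n$.*

We use Lemma 4 only for affine $f$ whose Jacobian is a $P$-matrix.

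## 3 A linear upper bound

In this section we show that the absence of spurious KKT points for all $q$ already implies a bound of $n$. As in principal pivoting methods, each step gains at least one complementary index and loses none.

**Theorem 1** *Suppose that $M$ is exact. Then $N(M,q,x)\le|R(x)|\le n$ for every $q$ and every $x\in\Omega$.*

*Proof* Let $R=R(x)\ne\emptyset$. It suffices to find a step to a point $y$ with $R(y)\subsetneq R$. Consider the polyhedron

$$Q=\Big\{y\in\Omega:\ \frac{2y_i}{x_i}+\frac{v_i}{w_i}\le3,\ \ \frac{y_i}{x_i}+\frac{2v_i}{w_i}\le3\ \text{ for } i\in R\Big\},$$

which contains $x$. For $i\in R$ put $s_i=\frac12(y_i/x_i+v_i/w_i)$. On $Q$ we have $0\le s_i\le1$, and $s_i\le\frac34$ whenever $y_iv_i=0$. For $\varepsilon>0$ define

$$\psi_\varepsilon(y)=\frac12\sum_{i\notin R}(y_iv_i)^2+\varepsilon\sum_{i\in R}s_i .$$

The set $Q$ is the sum of a polytope and its recession cone. Every recession direction $d$ has $d\ge0$ and $Md\ge0$, so $\psi_\varepsilon$ does not decrease along it. Hence $\psi_\varepsilon$ attains its minimum on $Q$, say at $y^\varepsilon$. Put $v^\varepsilon=F(y^\varepsilon)$.

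We claim that $y^\varepsilon_jv^\varepsilon_j=0$ for some $j\in R$. Suppose not. The constraints are linear, so the KKT conditions hold at $y^\varepsilon$. They read $a+M^Tz=0$, where

$$a_i=\frac{\varepsilon/2+2\lambda_i+\lambda_i'}{x_i},\qquad z_i=\frac{\varepsilon/2+\lambda_i+2\lambda_i'}{w_i}\qquad(i\in R),$$

$$a_i=y^\varepsilon_i(v^\varepsilon_i)^2-\nu_i,\qquad z_i=(y^\varepsilon_i)^2v^\varepsilon_i-\mu_i\qquad(i\notin R).$$

All multipliers are nonnegative, and $\nu_iy_i^\varepsilon=\mu_iv_i^\varepsilon=0$. Thus (2.2) holds, with its first case on all of $R$. This contradicts Lemma 2 and proves the claim.

Since $\psi_\varepsilon(y^\varepsilon)\le\psi_\varepsilon(x)=\varepsilon|R|$, the products outside $R$ tend to zero with $\varepsilon$. The coordinates $(y_R^\varepsilon,v_R^\varepsilon)$ are bounded. Choose a sequence $\varepsilon\to0$ along which they converge and $j$ is fixed. Lemma 3 gives $y\in Q$ with $R(y)\subseteq R\setminus\{j\}$.

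By (1.4) and $s_j\le\frac34$,

$$\sigma(x,y)=-2\sum_{i\in R}u_i^2(1-s_i)<0.$$

The arithmetic–geometric mean inequality gives $y_iv_i\le u_is_i^2$ for $i\in R$. Therefore

$$\Phi(y)-\Phi(x)\le-\frac12\sum_{i\in R}u_i^2(1-s_i^4)\le-\frac12\sum_{i\in R}u_i^2(1-s_i)=\frac14\sigma(x,y)\le\eta\,\sigma(x,y).$$

So the move to $y$ is a step. □

**Corollary 1** *For every matrix $M$ of order $n$, the supremum of $N(M,q,x)$ over $q$ and $x\in\Omega$ is either at most $n$ or infinite. The first case holds if and only if $M$ is exact. In particular, it holds for $P$-matrices and for all row sufficient matrices.*

*Proof* No step leaves a KKT point. Now apply Theorem 1 and Lemma 2. □

## 4 Logarithmic upper bounds

We now prescribe the products at the next iterate and work with their square roots, as in target-following interior point methods [6]. Some of our targets are zero and $\Omega$ may have empty interior, so we first check that the targets are attained.

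**Lemma 5** *Suppose that $M\in P_*(\kappa)$, $x\in\Omega$ and $0\le u'\le u$. Then $y\circ F(y)=u'$ for some $y\in\Omega$.*

*Proof* Every $d\ne0$ has an index with $d_i\ne0$ and $d_i(Md)_i\ge0$. Hence $M+\varepsilon I$ is a $P$-matrix for $\varepsilon>0$. By Lemma 4 there are $y^\varepsilon,v^\varepsilon\ge0$ with

$$v^\varepsilon=F(y^\varepsilon)+\varepsilon(y^\varepsilon-x),\qquad y^\varepsilon\circ v^\varepsilon=u'.$$

Put $d=y^\varepsilon-x$ and $c_i=w_iy_i^\varepsilon+x_iv_i^\varepsilon\ge0$. Expanding $d_i(v_i^\varepsilon-w_i)$ gives

$$d_i(Md)_i+\varepsilon d_i^2+c_i=u_i+u_i'\le2u_i .$$

In particular $[d_i(Md)_i]^+\le2u_i$. Summing and using the definition of $P_*(\kappa)$, we obtain

$$\varepsilon\|d\|^2+\sum_ic_i\le(2+8\kappa)\sum_iu_i .$$

Thus $\varepsilon d\to0$ as $\varepsilon\to0$, and $y_i^\varepsilon,v_i^\varepsilon$ are bounded for $i\in R(x)$. Since $u_i'=0$ outside $R(x)$, Lemma 3 applies along a subsequence. □

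**Lemma 6** *Let $x,y\in\Omega$ and $r_i=\sqrt{u_i}$. Suppose that $y_iv_i=(r_i-h_i)^2$ with $0\le h_i\le r_i$. Put $d=y-x$ and $\xi_i=h_i^2-d_i(Md)_i$. Then $\xi\ge0$ and*

$$\sigma(x,y)=\sum_iu_i\xi_i-2\sum_ir_i^3h_i. \tag{4.1}$$

*If this number is negative, then the move from $x$ to $y$ is a step.*

*Proof* Expanding $d_i(Md)_i=(y_i-x_i)(v_i-w_i)$ gives

$$\xi_i=w_iy_i+x_iv_i-2r_i(r_i-h_i).$$

This is nonnegative by the arithmetic–geometric mean inequality, and (4.1) follows from (1.4). Moreover,

$$\Phi(y)-\Phi(x)=-\frac12\sum_i\big[r_i^4-(r_i-h_i)^4\big]\le-\frac12\sum_ir_i^3h_i\le\frac14\sigma(x,y).$$

This implies (2.1) when $\sigma(x,y)<0$. □

**Theorem 2** *Suppose that $n\ge2$ and $M\in\mathcal S(\chi)$. Then $N(M,q,x)\le\lceil\log_2(n\chi^2)\rceil$ for every $q$ and every $x\in\Omega$. In particular, $\lceil\log_2n\rceil$ steps suffice if $M$ is positive semidefinite.*

*Proof* Take $\omega$ as in Definition 2(4). Put $t_i=u_i/\omega_i$, and assume that $\lambda=\max_it_i>0$. Let

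$$K=\{i:\ t_i\ge\lambda/2\ \text{ or }\ t_i\le\lambda/(n\chi^2)\}.$$

By Lemma 5 there is $y\in\Omega$ whose products are zero on $K$ and unchanged elsewhere. In Lemma 6 we then have $h_i=r_i$ on $K$ and $h_i=0$ elsewhere. The inequality $\sum_i\omega_id_i(Md)_i\ge0$ gives $\sum_i\omega_i\xi_i\le\sum_{i\in K}\omega_iu_i$. Since $u_i\le\lambda\omega_i$ and $\xi\ge0$, (4.1) yields

$$\sigma(x,y)\le\lambda\sum_{i\in K}\omega_iu_i-2\sum_{i\in K}u_i^2=\sum_{i\in K}\omega_i^2t_i(\lambda-2t_i).$$

An index with $t_i=\lambda$ contributes at most $-\lambda^2$. Every other index of $K$ contributes at most $\lambda^2/n$. Hence $\sigma(x,y)<0$, and the move is a step.

Repeat the construction, and let $\lambda_0$ be the initial value of $\lambda$. After $k\ge1$ steps, every nonzero $t_i$ satisfies

$$\lambda_0/(n\chi^2)<t_i<\lambda_0/2^k.$$

No such index remains once $2^k\ge n\chi^2$. □

For $P_*(\kappa)$-matrices we do not assume that such weights exist. Instead, we lower the products gradually.

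**Lemma 7** *Suppose that $M\in P_*(\kappa)$. Put $\gamma=1+4\kappa$ and $L=\lfloor10\gamma\rfloor+1$. Let $x\in\Omega$, $r_i=\sqrt{u_i}$ and $r=\max_ir_i>0$. Let $T\ne\emptyset$ and $Z$ be disjoint index sets such that*

$$r_i=r\quad(i\in T),\qquad\sum_{i\in Z}r_i^2\le|T|r^2.$$

*Then $L$ steps lead to a point at which $r_i$ is replaced by $0$ for $i\in Z$, and by $\min\{r_i,r/2\}$ for $i\notin Z$.*

*Proof* For $j=0,\dots,L$ define

$$r_i^{(j)}=\Big(1-\frac jL\Big)r_i\quad(i\in Z),\qquad r_i^{(j)}=\min\Big\{r_i,\Big(1-\frac j{2L}\Big)r\Big\}\quad(i\notin Z).$$

By Lemma 5, the products $(r_i^{(j)})^2$ are attained at successive points of $\Omega$, starting from $x$. Consider the move from stage $j$ to stage $j+1$, and put $h_i=r_i^{(j)}-r_i^{(j+1)}$.

Lemma 6 gives $d_i(Md)_i\le h_i^2$. The definition of $P_*(\kappa)$ therefore implies $\sum_i\xi_i\le\gamma\sum_ih_i^2$. By (4.1), the slope is at most

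$$\sum_i\Big[\gamma r^2h_i^2-2\big(r_i^{(j)}\big)^3h_i\Big].$$

If $i\notin Z$ and $h_i>0$, then $h_i\le r/(2L)$ and $r_i^{(j)}\ge r/2$. The corresponding term is at most

$$h_ir^3\Big(\frac\gamma{2L}-\frac14\Big)\le0.$$

For $i\in T$ we have $h_i=r/(2L)$. The terms with $i\in Z$ add up to at most $\gamma|T|r^4/L^2$. Hence the slope is at most

$$|T|r^4\Big(\frac\gamma{4L^2}-\frac1{8L}+\frac\gamma{L^2}\Big)=\frac{|T|r^4(10\gamma-L)}{8L^2}<0.$$

By Lemma 6, each move is a step. □

**Theorem 3** *Suppose that $n\ge2$ and $M\in P_*(\kappa)$. Then, for every $q$ and every $x\in\Omega$,*

$$N(M,q,x)\le(22+80\kappa)\lceil\log_2n\rceil+1.$$

*Proof* Assume that $x$ is not a solution, and let $r$ be the initial value of $\max_ir_i$. We call one application of Lemma 7 a phase.

In the first phase, let $T$ consist of one maximal index and let $Z=\{i:r_i\le r/\sqrt n\}$. Continue with $Z=\emptyset$ until $p=\lceil\frac12\log_2n\rceil$ phases have been performed. Every index outside the first set $Z$ started above $r/\sqrt n\ge r/2^p$. Hence all nonzero $r_i$ now equal $r/2^p$.

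If $\ell>1$ nonzero values remain, put $\lceil\ell/2\rceil$ of their indices in $T$ and the others in $Z$. The phase leaves $\lceil\ell/2\rceil$ equal nonzero values. After at most $\lceil\log_2n\rceil$ such phases, only one index $j$ has $u_j>0$.

Finally, apply Lemmas 5 and 6 with all targets zero. For $i\ne j$ we have $d_i(Md)_i=-\xi_i\le0$. The definition of $P_*(\kappa)$ then forces $d_j(Md)_j\ge0$, that is, $\xi_j\le u_j$. The slope is at most $-u_j^2<0$, so one more step reaches a solution.

There are at most $2\lceil\log_2n\rceil$ phases, and each has $L\le11+40\kappa$ steps. □

## 5 Lower bounds

The lower bounds hold for a wider class of sequences than those made of steps.

**Definition 3** A sequence $x^0,x^1,\dots$ in $\Omega$ is a *nonascent sequence* if $\sigma(x^t,x^{t+1})\le0$ and $\Phi(x^t)\le\Phi(x^0)$ for all $t$.

By Lemma 1, this covers (1.3) with arbitrary positive semidefinite $B_k$ and any line search, monotone or not, that stays in the initial level set. The projected gradient and Frank–Wolfe methods with such line searches are special cases.

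We build the examples on a tree. The purpose of the construction is that a variable cannot decrease much in one move while its parent is still near its initial value. This is reminiscent of the chain examples for first-order methods [10], but here the obstruction comes from the constraints and does not depend on what the method knows.

Fix integers $b,m\ge1$ and a number $\rho\ge3$, and put

$$H=16\rho,\qquad\beta_k=(\rho^k/b^{k-1})^{1/2}.$$

Take a rooted tree with levels $V_1,\dots,V_m$, in which each node outside $V_m$ has $b$ children. Thus $|V_k|=b^{k-1}$. We write $\langle f\rangle_k$ for the average of $f$ over $V_k$. We write $\bar f_p$ for its average over the children of $p$, with $\bar f_p=0$ at a leaf.

In this section, the components of $x$ are a variable $y_p$ for each node and a variable $a_p$ for each node other than the root. At the root we set $a_p=0$. Define

$$F_{y_p}(x)=\beta_k\Big(y_p+\bar a_p+\frac{a_p}H\Big)\qquad(p\in V_k), \tag{5.1a}$$

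$$F_{a_j}(x)=\frac{\beta_k}b\big(4a_j+(y_p-1)+H(y_j-1)\big)\qquad(j\text{ a child of }p\in V_k). \tag{5.1b}$$

This LCP has order $2\sum_kb^{k-1}-1$. To obtain any larger order, we append variables $x_i$ with $F_i(x)=x_i$. The matrix $M$ has nonnegative entries.

Let $x^0$ be the point with all $y_p=1$ and all other variables zero. It is feasible, and

$$2\Phi(x^0)=S:=\sum_{k=1}^m\rho^k.$$

**Lemma 8** *For $p\in V_k$, multiply the row (5.1a), and the rows (5.1b) of the children of $p$, by $\omega_k=H^{2k}/(b^{k-1}\beta_k)$. Multiply the appended rows by $\omega_1$. The resulting matrix is symmetric and positive definite, and*

$$\omega_{k+1}/\omega_k=H^2/\sqrt{\rho b}.$$

*In particular, $M$ is a $P$-matrix.*

*Proof* The formula for the ratio is immediate, and the appended rows can be ignored. Let $j$ be a child of $p\in V_k$. The two entries coupling $y_p$ with $a_j$ both become $H^{2k}/b^k$. The two entries coupling $y_j$ with $a_j$ both become $H^{2k+1}/b^k$. There are no other off-diagonal entries, so the scaled matrix is symmetric.

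Put $A_k=H^{k-1}\langle a^2\rangle_k^{1/2}$ and $A_{m+1}=0$, and note that $A_1=0$. The quadratic form of the scaled matrix is

$$\sum_{k=1}^m\Big[H^{2k}\big\langle(y+\bar a+a/H)^2\big\rangle_k-H^{2k}\big\langle(\bar a+a/H)^2\big\rangle_k+4A_k^2\Big].$$

The inequalities of Minkowski and Jensen give

$$H^k\big\langle(\bar a+a/H)^2\big\rangle_k^{1/2}\le A_{k+1}+A_k.$$

Since $A_1=A_{m+1}=0$, the form is at least

$$\sum_{k=1}^m\Big[H^{2k}\big\langle(y+\bar a+a/H)^2\big\rangle_k+(A_{k+1}-A_k)^2\Big].$$

This vanishes only if $a=0$ and $y=0$. Finally, a positive row scaling preserves the signs of all principal minors. □

**Lemma 9** *Every nonascent sequence for (5.1a)–(5.1b) starting at $x^0$ satisfies*

$$\Phi(x^t)\ge\Big(1-\frac{4(6\rho+3)^t}{\rho^m}\Big)\Phi(x^0). \tag{5.2}$$

*If $x^t$ is a solution, then $(6\rho+3)^t>\rho^m$.*

*Proof* For $x\in\Omega$ define

$$\delta_p=(1-y_p)^+\in[0,1],\qquad\Delta(x)=\sum_{k=1}^m\rho^k\langle\delta\rangle_k.$$

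Let $x$ and $x'$ be consecutive terms of the sequence, and mark the quantities at $x'$ with a prime. We show that

$$\Delta(x')\le(6\rho+3)\Delta(x)+2\rho. \tag{5.3}$$

By (1.4) and Definition 3,

$$\sum_iu_i(w_ix_i'+x_iw_i')\le4\Phi(x)\le2S.$$

All terms on the left are nonnegative, and we keep only those of the variables $y_p$. For $p\in V_k$, (5.1a) gives $F_{y_p}(x)\ge\beta_ky_p$ and $F_{y_p}(x')\ge\beta_k(y_p'+\bar a_p')$. Hence

$$\sum_{k=1}^m\rho^k\big\langle y^3(2y'+\bar a')\big\rangle_k\le2S. \tag{5.4}$$

For a child $j$ of $p$, feasibility of $x'$ in (5.1b) gives $4a_j'+(y_p'-1)^+\ge H(1-y_j')$. The left side is nonnegative, so it is at least $H\delta_j'$. Averaging over the children and using $y_p'=1-\delta_p'+(y_p'-1)^+$, we get

$$2y_p'+\bar a_p'\ge2(1-\delta_p')+4\rho\,\bar\delta_p'.$$

This also holds at a leaf.

Next, $y_p^3s\ge(1-\delta_p)^3s\ge s-3\delta_p$ for every $s\in[0,1]$. We apply this with $s=1-\delta_p'$ and with $s=\bar\delta'_p$, and obtain

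$$y_p^3(2y_p'+\bar a_p')\ge2-2\delta_p'+4\rho\,\bar\delta_p'-(6+12\rho)\delta_p. \tag{5.5}$$

For $k<m$ we have $\langle\bar\delta'\rangle_k=\langle\delta'\rangle_{k+1}$. Therefore

$$\rho\sum_{k=1}^m\rho^k\langle\bar\delta'\rangle_k=\Delta(x')-\rho\langle\delta'\rangle_1\ge\Delta(x')-\rho.$$

Substituting (5.5) into (5.4) now gives

$$2S-2\Delta(x')+4\big(\Delta(x')-\rho\big)-(6+12\rho)\Delta(x)\le2S,$$

which is (5.3).

Since $\Delta(x^0)=0$, induction gives $\Delta(x^t)+1\le(6\rho+3)^t$. For every $x\in\Omega$,

$$2\Phi(x)\ge\sum_{k=1}^m\rho^k\langle y^4\rangle_k\ge S-4\Delta(x).$$

Together with $S\ge\rho^m$, this proves (5.2). At a solution the same inequality forces all $y_p=0$, so that $\Delta=S\ge\rho^m$. This proves the last assertion. □

**Theorem 4** *For every $n\ge1$ and $\varepsilon\in(0,1)$ there are a tridiagonal $P$-matrix $M$ of order $n$ with nonnegative entries, a vector $q$, and a point $x^0\in\Omega$ such that every nonascent sequence from $x^0$ satisfies*

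$$\Phi(x^t)\ge(1-\varepsilon)\Phi(x^0)>0\qquad\text{for all }t<\lceil n/2\rceil.$$

*In particular, $N(M,q,x^0)\ge\lceil n/2\rceil$.*

*Proof* Take $b=1$, $m=\lceil n/2\rceil$ and $\rho\ge4\cdot7^{m-1}/\varepsilon$. The tree is a path, and $M$ is tridiagonal when the variables are ordered along it. For $t\le m-1$,

$$4(6\rho+3)^t\le4(7\rho)^{m-1}\le\varepsilon\rho^m.$$

The result follows from Lemmas 8 and 9. □

**Theorem 5** *For every $n\ge4$ there are a symmetric positive definite matrix $M$ of order $n$ with nonnegative entries, a vector $q$, and a point $x^0\in\Omega$ with $\Phi(x^0)>0$ such that every nonascent sequence from $x^0$ satisfies*

$$\Phi(x^t)\ge\big(1-5\cdot99^t\,n^{-1/7}\big)\Phi(x^0).$$

*Moreover, $x^t$ can be a solution only if $t>(\log_2n-2)/47$.*

*Proof* Take $\rho=16$ and $b=2^{28}$. Then $H=2^8$, and all the weights in Lemma 8 are equal. Hence $M$ itself is symmetric and positive definite.

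Let $m=\lfloor(\log_2n-2)/28\rfloor+1$. The order of (5.1a)–(5.1b) is less than $4b^{m-1}\le n$, and $16^m>(n/4)^{1/7}$. Since $6\rho+3=99$ and $4^{8/7}<5$, the first assertion follows from (5.2).

If $x^t$ is a solution, then $99^t>16^m$. Since $99^3<2^{20}$, we obtain

$$t>\frac{3m}5>\frac{\log_2n-2}{47}.\qquad\square$$

**Corollary 2** *For all $n\ge2$ and $\chi\ge1$,*

$$\frac1{73}\min\{n,\log_2(n\chi)\}\le N_n(\mathcal S(\chi))\le2\min\{n,\log_2(n\chi)\}.$$

*For each fixed $\kappa\ge0$, $N_n(P_*(\kappa))=\Theta(\log n)$.*

*Proof* The upper bounds follow from Theorems 1, 2 and 3. Write $N=N_n(\mathcal S(\chi))$. Theorem 5 and $N\ge1$ give $\log_2n\le49N$.

Now take $b=1$, $\rho=16$ and

$$m=\min\big\{\lceil n/2\rceil,\ \lfloor\tfrac1{14}\log_2\chi\rfloor+1\big\}.$$

Then $\omega_{k+1}/\omega_k=2^{14}$, so $M\in\mathcal S(\chi)$ by Lemma 8. As in the proof of Theorem 5, $N>3m/5$. Hence $\min\{n,\log_2\chi\}\le24N$. Adding the two estimates proves the first lower bound. The lower bound for $P_*(\kappa)$ follows from Theorem 5. □

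**Remark 1** The logarithm in Theorem 5 is caused by squaring the products. For positive semidefinite $M$, the unsquared objective $f(x)=x^TF(x)$ is convex. Its slope from a feasible point $x$ to a solution lies between $-2f(x)$ and $-f(x)$, so one step always suffices.

**Remark 2** Theorems 4 and 5 do not cover infeasible iterates, or ascent directions produced by an indefinite $B_k$.

## 6 Some examples

The first example shows that the restriction $\eta\le\frac14$ is necessary.

**Example 1** Let $n=1$ and $F(x)=x$. For $x>0$ and $0\le\theta<1$, the move from $x$ to $\theta x$ satisfies (2.1) if and only if

$$1+\theta+\theta^2+\theta^3\ge4\eta.$$

If $\eta>\frac14$, the ratio $\theta$ is bounded away from zero. No choice of positive definite $B_k$ then gives finite termination, or even superlinear convergence. For the value $\eta=0.3$ used in [15], every step has $\theta>1/6$.

**Example 2** (Murty's problem, [15, Example 3]) Let $n\ge2$ and

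$$F_i(x)=x_i+2\sum_{j>i}x_j-1.$$

The starting point is $x^0=(1,\dots,1)^T$, and the solution is $x^*=(0,\dots,0,1)^T$. Here $u_i=2(n-i)$, and (1.4) gives

$$\sigma(x^0,x^*)=\sum_iu_i(1-2u_i)<0.$$

By Lemma 6, $N(M,q,x^0)=1$ for $\eta\le\frac14$. So, for such $\eta$, the reformulation forces no growth in the iteration count on this problem.

For $\eta=0.3$, the move to $x^*$ satisfies (2.1) only if $\sum_iu_i^2\le3\sum_iu_i$. This fails for every $n\ge3$, so the Armijo test rejects the exact solution.

**Example 3** For positive definite matrices and $\eta\le\frac14$, one step always suffices if and only if $n\le9$.

Indeed, let $x\in\Omega$ be different from the solution $x^*$, and put $\lambda=\max_iu_i$. In Lemma 6 with $y=x^*$, positive definiteness gives $\sum_i\xi_i<\sum_iu_i$. Hence

$$\sigma(x,x^*)<\sum_iu_i(\lambda-2u_i)\le-\lambda^2+(n-1)\frac{\lambda^2}8,$$

and the right side is nonpositive for $n\le9$.

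For $n=10$, let

$$F_1(x)=\frac1{20}\Big(x_1-\frac{13}4\Big)+\sum_{i=2}^{10}x_i,\qquad F_i(x)=\frac{13}4-x_1+\frac{x_i}{20}\quad(2\le i\le10).$$

The symmetric part of $M$ is $I/20$, and the unique solution is $x^*=(13/4,0,\dots,0)^T$. At $x=(1,\dots,1)^T$ we have $w_1=8.8875$ and $w_i=2.3$ for $i\ge2$. Thus

$$\sigma(x,x^*)=\frac54w_1^2-18w_2^2>0,$$

and the solution lies in an ascent direction. Appending variables with $F_i(x)=x_i$, starting at zero, gives an example for every $n\ge10$.

## 7 Conclusion

We have determined the worst-case order of the least number of iterations of the filter SQP method for LCPs, from a feasible starting point and with an Armijo parameter of at most $1/4$. It is $\Theta(\log n)$ for positive semidefinite matrices, and for $P_*(\kappa)$-matrices with fixed $\kappa$. It is $\Theta(n)$ for $P$-matrices, and no exact matrix needs more than $n$ iterations. The classes $\mathcal S(\chi)$ interpolate between the two orders.

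Two gaps remain. For $P$-matrices, the exact value between $\lceil n/2\rceil$ and $n$ is not determined. For $P_*(\kappa)$-matrices, Theorem 3 is linear in $\kappa$, while the lower bound obtained from Corollary 2 with $\chi=1+4\kappa$ is only logarithmic in $\kappa$.
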